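\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\dmin}{\Delta_{\min}}
\newcommand{\dmax}{\Delta_{\max}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\md}{\operatorname{mod}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{Step #1:}}

\title{On the Minimax Regret of Distributed Multi-player Bandits\\
in Abruptly Changing Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $M$ players who share $N$ arms and cannot communicate. The mean rewards
change at most $\Upsilon$ times in $T$ steps and stay separated by a fixed gap.
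For $\Upsilon=O(T^\nu)$, Wei and Srivastava bounded the group regret by
$O(T^{(1+\nu)/2}\ln T)$. We give an algorithm whose regret is at most
$(1+o(1))\sqrt{\min\{M,N-M\}(N-M)\Upsilon T}$ as $T/\Upsilon\to\infty$. The
leading term contains neither a logarithm nor the gap. For $\nu\in(0,1)$ we prove
a lower bound that approaches one half of this term as the gap decreases. If $M$
divides $N$, our bounds meet at $\sqrt{M(N-M)\Upsilon T/2}$ in the limit of
closely matched arms. We also show that communication reduces the minimax regret
by a factor of order $\sqrt{\min\{M,N-M\}}$.
\end{abstract}

\section{Introduction}

Radios that share a set of channels must keep checking the channels they have
rejected, because a poor channel may become good. If the radios can talk, one of
them can check for all. If they cannot, every radio that might have to move must
discover the change itself, and must then move without knowing who else has
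noticed it. The distributed multi-player multiarmed bandit (MAB) problem with
abruptly changing rewards lets us ask how much this costs.

For stationary rewards, the centralized problem goes back to~\cite{AVW}, and the
distributed problem was developed in~\cite{LZ,AMTS}. Players who signal through
collisions can match centralized performance~\cite{PW}. Without signalling,
regret $O(\sqrt{T\ln T})$ is attainable with no gap assumption~\cite{BB,BBS}, but
the optimal gap-dependent regret cannot be attained for all gaps at
once~\cite{LS}. For adversarial rewards, Gan~\cite{Gan} recently improved the
bounds of~\cite{BLPS} to $O(M^{3/2}\sqrt{NT}\ln^2(NMT))$. That result signals
through collisions and competes with the best \emph{fixed} set of arms.

For one player and $\Upsilon$ abrupt changes, regret $O(\sqrt{N\Upsilon T\ln T})$
is attainable, even when $\Upsilon$ is unknown~\cite{AGO}; see
also~\cite{Cao,BKMS}. Zhou et al.~\cite{Zhou} obtain a bound of this type for a
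central controller that selects several arms. Lower bounds of order $\sqrt T$
and $\sqrt{\Upsilon T}$ hold even when the gaps are fixed~\cite{GM,WHL}. The work
closest to ours is that of Wei and Srivastava~\cite{WS}. For non-communicating
players, a fixed minimum gap, and $\Upsilon=O(T^\nu)$ with $\nu$ known, they prove
group regret $O(T^{(1+\nu)/2}\ln T)$. We know of no better published bound for
their model.

This paper determines the minimax regret in that model for long horizons. Write
\[
n=N-M,\qquad m=\min\{M,n\}.
\]
There are three contributions. First, we design the Survey--Probe--Alert (SPA)
algorithm, whose regret is at most $(1+o(1))\sqrt{mn\Upsilon T}$
(Theorem~\ref{thm:upper}). It needs no shared randomness and no assumption on the
size or spacing of the changes. Second, we prove a lower bound of the same order
in all of $N,M,\Upsilon,T$ (Theorem~\ref{thm:lower}). When $M$ divides $N$, the
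constants in both bounds tend to $1/\sqrt2$ in the limit of closely matched arms
(Corollary~\ref{cor:sharp}). To our knowledge this constant is new even for one
player. Third, we show that the centralized minimax regret has order
$\sqrt{n\Upsilon T}$, so the absence of communication costs a factor of order
$\sqrt m$.

Section~\ref{sec:problem} states the problem and the tools we use.
Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds.
Section~\ref{sec:numbers} evaluates the upper bound on an example, and
Section~\ref{sec:end} lists open questions.

\section{Background \& Problem Description}\label{sec:problem}

We first recall the model of~\cite{WS}, then the known guarantee and some
standard inequalities.

\subsection{The multi-player MAB problem with abrupt changes}

There are $N$ arms and $M$ labelled players, with $1\le M<N$. The rewards
$r_i(t)\in[0,1]$ are independent over arms and times. Their means $\mu_i(t)$ are
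unknown and are fixed before play begins. At time $t$, player $k$ selects an arm
$s_k(t)$ and observes $r_{s_k(t)}(t)$. She earns this reward only if she is alone
on the arm. Her observation is the same whether or not she collides, so no player
can signal to another. In a \emph{distributed} policy, each player acts on her own
history and private coins. In a \emph{centralized} policy, one controller selects
all $M$ arms and sees all observations.

Let $\Omega(t)$ be the set of the $M$ best arms, and let $C_i(t)$ be the number of
players on arm $i$. The regret at time $t$ is
\[
\operatorname{reg}(t)=\sum_{i\in\Omega(t)}\mu_i(t)
-\sum_{i=1}^N\mu_i(t)\one\{C_i(t)=1\}\in[0,M],
\]
and the expected cumulative group regret is
$R(T)=\E\sum_{t\le T}\operatorname{reg}(t)$.

A \emph{breakpoint} is a time $t\ge2$ with $\mu(t)\ne\mu(t-1)$. A \emph{segment}
is a maximal interval on which $\mu$ is constant. We consider all environments
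that have at most $\Upsilon\in[1,T]$ breakpoints and satisfy
\begin{equation}\label{eq:gaps}
0<\dmin\le|\mu_i(t)-\mu_j(t)|\le\dmax\le1\qquad\text{for all $t$ and $i\ne j$.}
\end{equation}
The choice $\dmax=1$ gives the class of~\cite{WS}; smaller values serve only to
sharpen the constant. Let $R^*_{\rm d}$ and $R^*_{\rm c}$ be the minimax values of
$R(T)$ over this class for distributed and centralized policies. We put
$L=T/\Upsilon$.

\subsection{Sliding-window algorithms}

The algorithms RR-SW-UCB\# and SW-DLP of~\cite{WS} compute confidence bounds from
recent observations. Lemma~1 of~\cite{WS} bounds how often a player of RR-SW-UCB\#
misidentifies $\Omega(t)$. Summed over the players, and with the best window
length, that bound has order at least
\begin{equation}\label{eq:old}
\frac{M}{\dmin}\sqrt{Mn\,\Upsilon T\ln T}.
\end{equation}
The logarithm and the gap appear because every poor arm is rejected with high
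confidence in every window. We instead use tests that often miss a good arm but
cost little, whatever the gap.

\subsection{Standard inequalities}

If $Y\in[0,1]$, then $\E e^{s(Y-\E Y)}\le e^{s^2/8}$ for all real $s$. An average
of $\ell$ independent such variables is more than $\eta$ from its mean with
probability at most $2e^{-2\ell\eta^2}$~\cite{Hoeffding}.

Let $\kl(a,a')=\int_a^{a'}\frac{z-a}{z(1-z)}\,dz$ be the Bernoulli relative
entropy, which is jointly convex. Suppose an observer adaptively draws a bounded
number of independent Bernoulli rewards. Suppose draw $u$ has mean $p_u$ under
$\PP_0$ and $p_u'$ under $\PP_1$. The chain rule and data processing give, for
every event $E$ determined by her observations,
\begin{equation}\label{eq:com}
\kl\big(\PP_0(E),\PP_1(E)\big)\le\E_0\sum_u\kl(p_u,p_u');
\end{equation}
see~\cite{GMS}.

\section{The SPA Algorithm in Abruptly-Changing Environment}\label{sec:upper}

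This section describes SPA and bounds its regret at every horizon.

\subsection{The SPA algorithm}

The players periodically agree on a base assignment of arms. Between agreements,
the holders of the $m$ worst base arms occasionally test the other arms. A player
who finds evidence of a change begins to estimate all arms frequently. She leaves
her base arm only when it is no longer among the best, and she never moves to
another player's base arm. Thus she does not disturb players who have noticed
nothing.

Several ingredients have precedents. Round-robin sharing is used in~\cite{LZ,WS},
exploration by a designated player in~\cite{PW}, and randomly timed tests of
rejected arms in~\cite{AGO}. Our test is a one-sided sequential test of the kind
that underlies CUSUM~\cite{Page} and its data-efficient version~\cite{BV}. That
identical observations make coordination easy is noted in~\cite{BB}.

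The inputs are $N,M,T,\Upsilon,\dmax$ and an accuracy $\eta>0$. Define
\[
\kappa=\min\Big\{1,\frac{1+4\sqrt{\dmax}}{\sqrt2}\Big\},\qquad
b=\begin{cases}0&\text{if }\kappa=1,\\ 1/(4\sqrt{\dmax})&\text{if }\kappa<1,\end{cases}
\qquad x=\frac{\kappa}{2\sqrt{mnL}},
\]
\[
\ell=\Big\lceil\frac{\ln(NL)}{\eta^2}\Big\rceil,\qquad
H=\Big\lceil\Big(\frac L{N\ell}\Big)^{1/3}\Big\rceil,\qquad
B=3N\ell H,\qquad P=N\ell+HB.
\]
A \emph{window} is a scheduled interval of $\ell$ steps.

A \emph{probe} of an arm against $\theta\in[0,1]$ selects the arm repeatedly. With
a private coin, the player converts the $u$-th observed reward $r$ into a bit $Y_u$
that equals $1$ with probability $r$. Let $S_u=\sum_{v=1}^u(Y_v-\theta)$. The probe
stops and \emph{fails} at the first $u\in\{1,\dots,\ell\}$ with $S_u\le-b$. If there
is no such $u$, it stops after $\ell$ steps and \emph{succeeds}.

Time is divided into \emph{epochs} of length $P$. An epoch consists of a survey
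followed by $H$ \emph{blocks} of length $B$.

\medskip
\noindent\textbf{Algorithm 1 (one epoch of SPA for player $k$).}
\begin{enumerate}
\item \emph{Survey ($N$ windows).} In window $i$, every player selects arm $i$, so
all players obtain the same averages. Let $A=\{a_1,\dots,a_M\}$ be the arms with
the $M$ largest averages, numbered so that their averages satisfy
$\theta_1\le\dots\le\theta_M$. Ties are broken by arm index. Every player is now
\emph{calm}. Players $1,\dots,m$ are the \emph{scouts}.

\item In each of the $H$ blocks, do the following.
\begin{enumerate}
\item \emph{Rotation ($M$ windows).} In window $j$, select $a_{\md(k+j,M)+1}$.

\item \emph{Testing ($N$ windows).} In window $j$, let $i=\md(k+j,N)+1$. If
$i\notin A$, an alert player selects $i$ throughout the window, and a calm scout
probes $i$ against $\theta_k$, independently with probability
\[
\rho_k=\frac{xB}{xB+b+\theta_k}.
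\]
At all other times of this phase, select $a_k$.

\item \emph{Play (the rest of the block).} A calm player selects $a_k$. An alert
player computes the set $\hat\Omega$ of the $M$ arms with the largest averages in
her phases (a) and (b) of this block. If $a_k\in\hat\Omega$, she selects $a_k$.
Otherwise, let $f_0<\dots<f_{J-1}$ list $\hat\Omega\setminus A$, and let $j$ be the
rank of $k$ in $\{k':a_{k'}\notin\hat\Omega\}$. At time $t$ she selects
$f_{\md(j+t,J)}$.

\item \emph{Alarm.} A calm player becomes \emph{alert} for all remaining blocks of
the epoch if one of her probes succeeded, or if her rotation average on some $a_j$
differed from $\theta_j$ by more than $2\eta$.
\end{enumerate}
\end{enumerate}

\subsection{Analysis of SPA}

We first bound the cost and the power of a probe.

\begin{lemma}\label{lem:probe}
Probe an arm of constant mean $\mu$ against $\theta$. Let $\tau$ be the length of
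the probe and $\beta$ its probability of success.
\begin{enumerate}
\item[(i)] If $\mu<\theta$, then $(\theta-\mu)\E\tau\le b+\theta$.
\item[(ii)] If $\delta=\mu-\theta\in(0,2\dmax]$, then $\delta/\beta\le1$ and
$(b+\theta)\delta/\beta\le\kappa^2/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bits $Y_u$ are independent Bernoulli$(\mu)$ variables. Extend them to an
infinite sequence, and put $S_0=0$.

\step1 We have $S_{\tau-1}\ge-b$, and hence $S_\tau\ge-b-\theta$. Wald's identity
$\E S_\tau=(\mu-\theta)\E\tau$ gives (i).

\step2 Let $\delta>0$ and $\beta_u=\PP(S_1>0,\dots,S_u>0)$. By reversing the first
$u$ increments, as in the classical duality for random
walks~\cite[Ch.~XII]{Feller}, we get $\beta_u=\PP(S_u>S_v\text{ for all }0\le v<u)$.
The running maximum of the walk rises only at such times $u$, and then by at most
$1-\theta$. Therefore
\[
U\delta=\E S_U\le\E\max_{0\le u\le U}S_u\le(1-\theta)\sum_{u=1}^U\beta_u.
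\]
The sequence $\beta_u$ is nonincreasing. Dividing by $U$ and letting $U\to\infty$
gives $\beta\ge\lim_u\beta_u\ge\delta/(1-\theta)$. Thus $\delta/\beta\le1$. If
$b=0$, then also $(b+\theta)\delta/\beta\le\theta(1-\theta)\le1/4=\kappa^2/4$.

\step3 Let $b>0$. Since $\E e^{-8\delta(Y_u-\theta)}\le e^{-8\delta^2+8\delta^2}=1$,
the process $e^{-8\delta S_u}$ is a nonnegative supermartingale. It ever reaches
$e^{8\delta b}$ with probability at most $e^{-8\delta b}$. Hence
$\beta\ge1-e^{-8\delta b}\ge8\delta b/(1+8\delta b)$, and
\[
(b+\theta)\frac\delta\beta\le(b+1)\Big(\frac1{8b}+2\dmax\Big)
=\frac{(1+4\sqrt{\dmax})^2}{8}=\frac{\kappa^2}4.\qedhere
\]
\end{proof}

From now on assume $\eta<\dmin/6$, and put $\gamma=(1-3\eta/\dmin)^{-1}<2$. Then
\begin{equation}\label{eq:gamma}
d-3\eta\ge d/\gamma\qquad\text{for all }d\ge\dmin.
\end{equation}
If $L\ge N\ell$, then $\ell\eta^2\ge1$, and the definitions give
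\begin{equation}\label{eq:sizes}
\ell>36,\quad b\le\frac1\eta\le\ell\eta,\quad
H\le2\Big(\frac L{N\ell}\Big)^{1/3}\le2\Big(\frac L{N\ell}\Big)^{1/2},\quad
P\le4N\ell H^2\le16L.
\end{equation}

\begin{lemma}\label{lem:epoch}
Let $L\ge N\ell$. If an epoch has $\upsilon$ breakpoints after its first instant,
then the expected regret of SPA in this epoch is at most
\[
2MN\ell+\gamma mnxHB+\upsilon\Big(14MN\ell H+\frac{\gamma\kappa^2}{4x}\Big).
\]
\end{lemma}

\begin{proof}
We dispose of estimation errors first, and then treat $\upsilon=0$ and
$\upsilon\ge1$.

\step1 Imagine that every player's bit is generated for every arm and time,
whether or not it is observed. Let $\mathcal G$ be the following event: in every
window of the epoch on which $\mu$ is constant, and for every arm, the average
reward and each player's average bit are within $\eta$ of the mean. There are at
most $P/\ell$ windows, with $(M+1)N\le N^2$ averages in each. Hence
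$\PP(\mathcal G^c)\le2P/(\ell L^2)$. By~\eqref{eq:sizes}, the event $\mathcal G^c$
contributes at most
\[
MP\cdot\frac{2P}{\ell L^2}\le\frac{512M}\ell\le MN\ell
\]
to the expected regret. The survey contributes at most another $MN\ell$. It
remains to bound the regret of the blocks on $\mathcal G$.

\step2 Let $\upsilon=0$. On $\mathcal G$, the set $A$ is the set of best arms, and
every rotation average is within $2\eta$ of the corresponding $\theta_j$. A
successful probe by scout $k$ has average bit greater than
$\theta_k-b/\ell\ge\theta_k-\eta$. On $\mathcal G$, however, the average bit of an
arm $i\notin A$ over a window is at most
\[
\mu_i+\eta\le\theta_k+2\eta-\dmin<\theta_k-\eta.
\]
So all players stay calm. In a testing window, distinct scouts probe distinct arms
outside $A$. Thus there are no collisions in the blocks, and only probes cause
regret.

Condition on a survey whose averages are all within $\eta$ of the means. A probe
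of $i$ by scout $k$ costs $d=\mu_{a_k}-\mu_i$ per step, and
$\theta_k-\mu_i\ge d/\gamma$ by~\eqref{eq:gamma}. By Lemma~\ref{lem:probe}(i), its
expected cost is at most $\gamma(b+\theta_k)$. There are $mnH$ opportunities to
probe, and $\rho_k(b+\theta_k)\le xB$. The probes therefore cost at most
$\gamma mnxHB$ in expectation.

\step3 Let $\upsilon\ge1$. The rotation and testing phases of the epoch cost at
most $2MN\ell H$ in total. At most $\upsilon$ blocks are not contained in a segment,
and each costs at most $MB$. Group the other blocks into \emph{runs}, according to
the segment that contains them. We bound the regret of the play phases of one run.

Condition on the survey. Let $\mu$ and $\Omega$ be the means and the best set
during the run, and put
\[
F=\Omega\setminus A,\qquad D=\{k:a_k\notin\Omega\},\qquad J=|F|=|D|\le m.
\]
On $\mathcal G$, every alert player finds $\hat\Omega=\Omega$ in every block of the
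run. If $J=0$, the play phases have no regret. On $\mathcal G$ this is the case if
the segment contains the first instant of the epoch, since it then contains the
survey. At most $\upsilon$ other runs remain.

Let $J\ge1$. In a play phase, the alert players in $D$ occupy distinct arms of $F$,
and all other players occupy their base arms. So there are no collisions. The
regret at a given time is the sum, over calm $k\in D$, of $\mu_f-\mu_{a_k}$, where
$f\in F$ is the arm that $k$ would select if she were alert. This arm cycles
through $F$, all the differences are positive, and the phase has at most $B-J$
steps. Hence, on $\mathcal G$, the play phases of the run cost at most
\begin{equation}\label{eq:run}
\sum_{k\in D}B\,d_kZ_k,\qquad\text{where }\
d_k=\frac1J\sum_{i\in F}(\mu_i-\mu_{a_k})\le1
\end{equation}
and $Z_k$ is the number of blocks of the run that player $k$ begins calm.

\step4 Put $\Lambda=B+\kappa^2/(4x)$. We claim that for every $k\in D$,
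\begin{equation}\label{eq:claim}
\E[\one_{\mathcal G}Bd_kZ_k\mid\text{survey}]\le B+\gamma\Lambda/J.
\end{equation}
Suppose first that $|\mu_{a_j}-\theta_j|>3\eta$ for some $j$. On $\mathcal G$, player
$k$ is then alert after the first block of the run, so $Z_k\le1$
and~\eqref{eq:claim} holds.

Now suppose that $|\mu_{a_j}-\theta_j|\le3\eta$ for all $j$. Since $\dmin>6\eta$, we
have $\mu_{a_1}<\dots<\mu_{a_M}$. Hence $D=\{1,\dots,J\}$, and $k$ is a scout. For
$i\in F$, put $\delta_i=\mu_i-\theta_k$. By~\eqref{eq:gamma},
\[
(\mu_i-\mu_{a_k})/\gamma\le\delta_i\le\dmax+3\eta\le2\dmax.
\]
Let $\beta_i$ be the success probability of her probe of $i$. By
Lemma~\ref{lem:probe}(ii),
\[
\frac{B\delta_i}{\rho_k\beta_i}
=\Big(B+\frac{b+\theta_k}x\Big)\frac{\delta_i}{\beta_i}\le\Lambda,
\qquad\text{so}\qquad
z:=\sum_{i\in F}\rho_k\beta_i\ge\frac{BJd_k}{\gamma\Lambda}.
\]
Her probes use disjoint windows. Given the past, if she begins a block of the run
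calm, she ends it calm with probability at most
$\prod_{i\in F}(1-\rho_k\beta_i)\le e^{-z}$. This estimate does not use
$\mathcal G$. It gives $\E[Z_k\mid\text{survey}]\le(1-e^{-z})^{-1}\le1+1/z$,
and~\eqref{eq:claim} follows.

Summing~\eqref{eq:claim} over the $J$ players in $D$ bounds the cost of a run by
$JB+\gamma\Lambda\le3MB+\gamma\kappa^2/(4x)$. Together with Step~3, the blocks cost at
most $2MN\ell H+\upsilon(4MB+\gamma\kappa^2/(4x))$. Since $B=3N\ell H$ and
$\upsilon\ge1$, the lemma follows.
\end{proof}

The factor $1/J$ in~\eqref{eq:claim} is what gives the right dependence on $M$. A
change that displaces $J$ players also gives each of them $J$ arms on which to
discover it. We now sum over epochs.

\begin{theorem}\label{thm:upper}
Let $0<\eta<\dmin/6$. For every horizon $T$ and every environment that
satisfies~\eqref{eq:gaps} and has at most $\Upsilon$ breakpoints, SPA has
\begin{equation}\label{eq:upper}
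R(T)\le\frac{\kappa}{1-3\eta/\dmin}\sqrt{mn\Upsilon T}
+42M(N\ell\Upsilon)^{2/3}T^{1/3}.
\end{equation}
In particular, fix $N,M,\dmin,\dmax$ and take $\eta=L^{-1/14}$. Then, as
$L\to\infty$,
\begin{equation}\label{eq:asym}
R(T)\le\big(\kappa+O(L^{-1/14}\ln^{2/3}L)\big)\sqrt{mn\Upsilon T},
\qquad\text{where }\kappa\le1.
\end{equation}
\end{theorem}

\begin{proof}
If $L<N\ell$, the second term of~\eqref{eq:upper} exceeds $MT$. So let $L\ge N\ell$.
Extend the environment with constant means to the end of the last epoch; this
cannot decrease the regret. Since $L\le N\ell H^3$ and $P\ge3N\ell H^2$, there are at
most $T/P+1\le2\Upsilon H$ epochs. Lemma~\ref{lem:epoch} gives
\[
R(T)\le\gamma\Big(mnxT+\frac{\kappa^2\Upsilon}{4x}\Big)+\gamma mnxHB+18MN\ell H\Upsilon.
\]
The expression in parentheses equals $\kappa\sqrt{mn\Upsilon T}$.
By~\eqref{eq:sizes},
\[
\gamma mnxHB\le\sqrt{MN/L}\,HB\le MB=3MN\ell H.
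\]
Finally, $21MN\ell H\Upsilon\le42M(N\ell\Upsilon)^{2/3}T^{1/3}$, which
proves~\eqref{eq:upper}. For $\eta=L^{-1/14}$ we have $\gamma=1+O(L^{-1/14})$ and
$\ell=O(L^{1/7}\ln L)$. The second term of~\eqref{eq:upper} is then
$O(\Upsilon L^{3/7}\ln^{2/3}L)$, which gives~\eqref{eq:asym}.
\end{proof}

A single alarm signal per epoch removes the factor $\sqrt m$.

\begin{corollary}\label{cor:central}
Modify SPA so that player~$1$ is the only scout, $x=\kappa/(2\sqrt{nL})$, and the
first alarm of an epoch makes all players alert. This centralized policy
satisfies~\eqref{eq:upper} and~\eqref{eq:asym} with $m$ replaced by $1$.
\end{corollary}

\begin{proof}
Step~2 of Lemma~\ref{lem:epoch} now has $nH$ opportunities to probe. In the second
case of Step~4 we have $1\in D$, and the proof of~\eqref{eq:claim} applies to $k=1$.
For the other $k\in D$ we have $Z_k=Z_1$ and $d_k\le d_1$, so~\eqref{eq:claim} holds
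for them too. The rest of the argument is unchanged.
\end{proof}

\begin{remark}[\textbf{\emph{Comparison with the sliding-window algorithms}}]
With $\dmax=1$, $\Upsilon=T^\nu$ and $\eta=L^{-1/14}$, SPA needs only $N,M,T,\nu$. If
the true number of breakpoints is $\Upsilon_T$, the same proof
gives~\eqref{eq:upper} multiplied by $\max\{1,\Upsilon_T/\Upsilon\}$. Under the
hypotheses of~\cite{WS}, the regret is therefore $O(\sqrt{mn}\,T^{(1+\nu)/2})$ for
every $\nu\in[0,1)$.

With $\eta=\dmin/7$ and $L\ge N\ell$, the second term of~\eqref{eq:upper} is at most
$42M\sqrt{N\ell\Upsilon T}$. Since $N\le2Mn$, the whole bound is then at most an
absolute constant times~\eqref{eq:old}, even before the asymptotic regime.
\end{remark}

\begin{remark}[\textbf{\emph{Other feedback models}}]
Only the survey relies on colliding players seeing the same reward. Suppose that
feedback after a collision is arbitrary, but that the players share one uniform
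integer in $\{0,\dots,B-1\}$. Delay the schedule by this integer, in the spirit of
the random boundaries of~\cite{BB}, and let player $k$ survey arm $\md(k+j,N)+1$ in
window $j$. A given breakpoint falls in a survey with probability at most
$N\ell/B$. The delay and the affected epochs thus cost at most
$MB+\Upsilon MPN\ell/B\le\frac{13}3MN\ell H\Upsilon$.

In every other epoch, on $\mathcal G$, all players obtain the same list
$a_1,\dots,a_M$, and every sample they use is free of collisions. Steps~2 and~4 of
Lemma~\ref{lem:epoch} apply to each player with her own averages $\theta_j$.
So~\eqref{eq:upper} holds with $51$ in place of $42$.
\end{remark}

\section{A Lower Bound in Abruptly-Changing Environment}\label{sec:lower}

As in~\cite{GM,WHL}, we improve rarely selected arms at an unknown time. To obtain
the factor $\sqrt m$, we improve $m$ arms at once. To obtain the sharp constant, we
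chain the improvements, so that few breakpoints are spent on restoring the means.

\subsection{A random environment}

For a distributed policy, call each player an \emph{observer} and put $Q=M$ and
$h=m$. For a centralized policy, the controller is the only observer and $Q=h=1$.
In both cases put $q=\lfloor n/h\rfloor$. Fix $\xi\in(0,1/4]$, let
\[
K=\lceil1/\xi\rceil,\qquad g=2^{-K-1}\xi\dmax,\qquad W=\lceil L^{2/3}\rceil,
\]
and assume $N\dmin\le\xi g$.

The rewards are Bernoulli. Each arm has a \emph{level} in $\frac12+g\mathbb Z$, and
the mean of arm $i$ is its level plus $i\dmin$. Any two means therefore differ by at
least $\dmin$. There are $M-h$ arms permanently at level $\frac12+2^Kg$, and $n-qh$
arms permanently at level $\frac12-g$. The other arms form $q+1$ groups of size $h$,
and the arms of a group share a level. The highest group is the \emph{leader}.
Number the other groups $1,\dots,q$, and let $g_j$ be the leader's level minus the
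level of group $j$. Initially the leader is at $\frac12$ and all $g_j=g$.

A \emph{flip} of group $j$ raises its level by $2g_j$ and makes it the leader. Time
is divided into \emph{stages}. In each stage, draw $j$ uniformly from
$\{1,\dots,q\}$, and draw $\sigma$ with
\[
\PP(\sigma=s)=L^{-1}(1-L^{-1})^s,\qquad s=0,1,\dots,
\]
independently of each other and of everything else. The stage consists of $\sigma$
steps, then the flip of group $j$, then $W$ further steps. After every $K$ stages,
restore the initial levels.

A flip at most doubles $\max_jg_j$. So the leader's level never exceeds
$\frac12+(2^K-1)g$, and $\Omega(t)$ consists of the leader and the $M-h$ high arms. All
means lie in $[\frac12-g,\frac12+(2^K+1)g]$, an interval of length at most $\xi\dmax$.
Thus~\eqref{eq:gaps} holds. On this interval $4z(1-z)\ge1-4\xi^2\ge1-\xi$, so every
arm $i$ of group $j$ satisfies
\begin{equation}\label{eq:kl}
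\kl(\mu_i,\mu_i+2g_j)\le\frac{8g_j^2}{1-\xi}.
\end{equation}

\subsection{Analysis of the lower bound}

Define
\[
\psi(z)=\big(h-Q(1-e^{-z/Q})\big)^+,\qquad I=\int_0^\infty\psi(z)\,dz.
\]
The function $\psi$ is nonincreasing, and $I$ is finite because $h\le Q$. If $h=Q$,
then $I=h^2$. In all cases $\psi(z)\ge(h-z)^+$, so $I\ge h^2/2$.

\begin{lemma}\label{lem:stage}
As $L\to\infty$, the expected regret in a stage is at least
\[
\big((1-\xi)^4\sqrt{qI/2}-o(1)\big)\sqrt L,
\]
uniformly over stages and policies. This holds even if the players share
randomness.
\end{lemma}

\begin{proof}
Condition on everything before the stage and on all coins of the policy. Each
observer's actions are now a function of her own observations in the stage. Count
time from $0$ within the stage.

\step1 Let $y\ge0$ lie between the $M$-th and $(M+1)$-st largest means. Since
$\sum_iC_i=M$, the regret at any time is at least
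$\sum_{i\in\Omega}(\mu_i-y)+\sum_i(yC_i-\mu_i\one\{C_i\ge1\})$. Bounding the
contribution of each arm gives
\begin{equation}\label{eq:reg}
\operatorname{reg}\ge\sum_{i\in\Omega}(\mu_i-y)\one\{C_i=0\}
+\sum_{i\notin\Omega}(y-\mu_i)C_i.
\end{equation}
Before the flip, take $y$ to be the leader's level. Each selection from group $j$
then costs at least $g_j-N\dmin\ge(1-\xi)g_j$. After the flip of group $j$, take $y$
to be the old leader's level plus $N\dmin$. Each vacant arm of group $j$ then costs
at least $(1-\xi)g_j$.

\step2 Let $\PP_0$ be the law under which the flip never occurs. Let $e_j(t)$ be the
expected number of players on group $j$ at time $t$ under $\PP_0$, and put
$w_j=g_j\sqrt L\,\E e_j(\sigma)$. Since $\PP(\sigma>t)=(L-1)\PP(\sigma=t)$, the expected
regret before the flip is at least
\begin{equation}\label{eq:before}
(1-\xi)(1-L^{-1})\sqrt L\sum_{j=1}^qw_j.
\end{equation}
This proves the lemma if $\sum_jw_j\ge\sqrt{qI/2}$, so assume otherwise. For large
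$L$ and $0\le u<W$, the geometric law of $\sigma$ gives
\begin{equation}\label{eq:shift}
\E e_j(\sigma+u)\le(1-L^{-1})^{-W}\E e_j(\sigma)
\le\frac{w_j}{(1-\xi)g_j\sqrt L}=O(L^{-1/2}).
\end{equation}

\step3 Fix $j$ and $0\le u<W$. Consider the event that observer $k$ selects an arm of
group $j$ at time $s+u$. Let $\alpha_{k,s}$ be its probability under $\PP_0$, and let
$p_{k,s}$ be its probability when group $j$ flips and $\sigma=s$. Let $\alpha$ and $p$
be the averages of these numbers over a uniform observer $k$ and over $s$
distributed as $\sigma$.

An observer's data do not depend on the actions of other observers. We may
therefore apply~\eqref{eq:com} to her samples alone. The two laws differ only on
samples from group $j$ taken from time $s$ onwards. Joint convexity of $\kl$,
with~\eqref{eq:kl} and~\eqref{eq:shift}, gives
\[
\kl(\alpha,p)\le\frac{8g_j^2}{(1-\xi)Q}\sum_{v=0}^{u-1}\E e_j(\sigma+v)
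\le\frac{8g_jw_ju}{(1-\xi)^2Q\sqrt L}.
\]
By~\eqref{eq:shift}, $\alpha=O(L^{-1/2})$, so $\alpha\le\xi$ for large $L$. With $\Ent$
the binary entropy, we then have
$\kl(\alpha,p)\ge(1-\xi)\ln\frac1{1-p}-\Ent(\alpha)$. Put
\[
w_j'=w_j+L^{-1/12},\qquad\omega_j=\frac{8g_jw_j'}{(1-\xi)^3\sqrt L}.
\]
The two bounds on $\kl(\alpha,p)$ imply
\[
1-p\ge e^{-\omega_ju/Q}-2\Ent(\alpha)=e^{-\omega_ju/Q}-O(L^{-1/2}\ln L).
\]
Each observer occupies at most one arm of group $j$. Hence, $u$ steps after the flip
of group $j$, the expected number of its vacant arms is at least
\[
(h-Qp)^+\ge\psi(\omega_ju)-O(L^{-1/2}\ln L).
\]

\step4 We have $\omega_jW\ge8gL^{1/12}\to\infty$. Since $\psi$ is nonincreasing,
\[
\sum_{u=0}^{W-1}\psi(\omega_ju)\ge\frac1{\omega_j}\int_0^{\omega_jW}\psi(z)\,dz
=\frac{I-o(1)}{\omega_j}.
\]
Also $WL^{-1/2}\ln L=o(\sqrt L)$. Multiply by the cost $(1-\xi)g_j$ of a vacant arm,
average over $j$, and add~\eqref{eq:before}. The expected regret of the stage is at
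least
\[
(1-o(1))(1-\xi)^4\sqrt L\sum_{j=1}^q\Big(w_j'+\frac I{8qw_j'}\Big)-o(\sqrt L).
\]
Each summand is at least $\sqrt{I/(2q)}$, which proves the lemma.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$, depending only on
$\varepsilon$, with the following property. Fix $N,M,\dmin,\dmax$ with
$N\dmin\le c_\varepsilon\dmax$. Let $T\to\infty$ with $\Upsilon/\ln T\to\infty$ and
$\Upsilon/T\to0$. Then
\[
\liminf\frac{R^*_{\rm d}}{\sqrt{mn\Upsilon T}}\ge\frac{1-\varepsilon}2,
\qquad
\liminf\frac{R^*_{\rm c}}{\sqrt{n\Upsilon T}}\ge\frac{1-\varepsilon}{\sqrt2}.
\]
If $M\le n$, the first bound improves to
$(1-\varepsilon)\sqrt{M\lfloor n/M\rfloor/(2n)}$. The distributed bounds also hold with
shared randomness.
\end{theorem}

\begin{proof}
Take $\xi=\varepsilon/5$ and $c_\varepsilon=2^{-K-1}\xi^2$, so that $N\dmin\le\xi g$. Run
$V=\lfloor(1-\xi)\Upsilon\rfloor$ stages and then keep the means constant. There are at
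most $V(1+1/K)\le\Upsilon$ breakpoints, and the whole environment can be drawn before
play begins.

Extend the policy arbitrarily beyond $T$, and let $\Theta$ be the total length of the
stages. Their regret after time $T$ is at most $M(\Theta-T)^+$. The variable
$\sigma/L$ is stochastically dominated by a standard exponential variable. With
$v=\xi/2$, we thus have $\E e^{v\sigma/L}\le(1-v)^{-1}\le e^{v/(1-v)}$, and
\[
\E(\Theta-T)^+\le\frac Lv\,\E e^{v(\Theta-T)/L}
\le\frac Lv\exp\Big(v\Upsilon\Big[\frac{1-\xi}{1-v}+\frac WL-1\Big]\Big).
\]
The bracket tends to a negative constant, $L\le T$, and $\Upsilon/\ln T\to\infty$. So
the right side tends to $0$. By Lemma~\ref{lem:stage}, the average of $R(T)$ over the
random environment is at least
\[
\big((1-\xi)^5-o(1)\big)\sqrt{qI\,\Upsilon T/2},
\]
and $(1-\xi)^5\ge1-\varepsilon$. The worst case is at least this average.

It remains to evaluate $qI$. For a centralized policy, $qI=n$. For a distributed
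policy with $M\le n$, we have $qI=M^2\lfloor n/M\rfloor\ge mn/2$. For a distributed policy
with $M>n$, we have $qI\ge n^2/2=mn/2$.
\end{proof}

The class~\eqref{eq:gaps} is empty unless $(N-1)\dmin\le\dmax$. The hypothesis on the
gaps strengthens this necessary condition only by a factor that depends on
$\varepsilon$. Combining our bounds gives the minimax regret.

\begin{corollary}\label{cor:sharp}
Let $\Upsilon=T^\nu$ with $\nu\in(0,1)$, and let $N\dmin\le c_\varepsilon\dmax$. As
$T\to\infty$,
\[
\frac{1-\varepsilon}2-o(1)\le\frac{R^*_{\rm d}}{\sqrt{mn}\,T^{(1+\nu)/2}}\le1+o(1),
\qquad
\frac{1-\varepsilon}{\sqrt2}-o(1)\le\frac{R^*_{\rm c}}{\sqrt n\,T^{(1+\nu)/2}}\le1+o(1).
\]
If in addition $\dmax\le\varepsilon^2/16$ and $M$ divides $N$, then all limit points of
\[
\frac{R^*_{\rm d}}{\sqrt{M(N-M)/2}\;T^{(1+\nu)/2}}
\qquad\text{and}\qquad
\frac{R^*_{\rm c}}{\sqrt{(N-M)/2}\;T^{(1+\nu)/2}}
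\]
lie in $[1-\varepsilon,1+\varepsilon]$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper}, Corollary~\ref{cor:central} and
Theorem~\ref{thm:lower}. Under the additional hypotheses,
$\kappa\le(1+\varepsilon)/\sqrt2$, $m=M$, and $M\lfloor n/M\rfloor=n$.
\end{proof}

\section{Numerical Illustration}\label{sec:numbers}

We evaluate the bounds on the example of~\cite{WS}; we have not run simulations.
That example has $N=6$, $M=3$, $\dmin=0.17$ and window parameter $\lambda=12.3$. For
$\Upsilon=T^{0.3}$, the leading term in Lemma~1 of~\cite{WS} is about
$210\,T^{0.65}\ln T$ misidentifications per player. Theorem~\ref{thm:upper} bounds the
regret of the whole group by $(3+o(1))T^{0.65}$. With a common alarm, the bound falls
to $(\sqrt3+o(1))T^{0.65}$.

These figures compare asymptotic guarantees. In this example the second term
of~\eqref{eq:upper} dominates at any horizon that could be simulated, so we make no
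claim about empirical performance.

\section{Conclusion and Future Directions}\label{sec:end}

With a small fixed gap and $\Upsilon=T^\nu$ abrupt changes, $0<\nu<1$, the minimax group
regret of non-communicating players has order $\sqrt{\min\{M,N-M\}(N-M)\Upsilon T}$.
Communication removes the factor $\sqrt{\min\{M,N-M\}}$, and one alarm per epoch is
enough for this. When $M$ divides $N$, both leading constants tend to $1/\sqrt2$ in the
limit of closely matched arms.

Outside that limit, our distributed constants differ by a factor of up to $2$, and
the exact value remains open. It would also be useful to reduce the second term
of~\eqref{eq:upper}, and to decide whether the same leading term is attainable when
$\nu$ is unknown.

\end{document}
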